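\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Optimal Error Tolerance of Real Static Feedback\\ for Discrete Linear Ensemble Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Countably many unstable scalar systems $\dot x_n=a_nx_n+b_nu$, with $a_n>0$, share one input. Under exponential decay conditions on the coefficients, Bosnich and Chen stabilize this ensemble by static gains that diagonalize the closed loop. We determine what is possible when the $b_n$, or equivalently the gains, carry real, time-invariant relative errors. The Bosnich--Chen gains tolerate no uniform error level: arbitrarily small errors can create infinitely many unstable poles. We construct a gain that tolerates a prescribed error level whenever any real static gain does. This yields necessary and sufficient conditions for robust pole placement and robust stabilization by real static gains, in $\ell^p$ and in $c_0$. The optimal tolerance of such gains is at most the reciprocal norm of a weighted Cauchy matrix, with equality when $b_n=\sqrt{a_n}$. For $a_n=q^n$ and $b_n=\nu^n$ with $0<q<\nu<1$, it is an explicit infinite product, which is at most $2\exp(-\pi^2/(2\log(1/q)))$. We also find the sharp exponential rate at which $(a_n)$ must decay for such gains to attain a given tolerance.
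\end{abstract}

\section{Introduction}

An ensemble system is a large family of dynamical systems that all receive the same control signal. Such families arise, for instance, in the control of spin populations \cite{LK}, and their open-loop theory is well developed in the linear case \cite[Chapter 12]{FH}. Much less is known about feedback. Chen \cite{Chen}, and then Bosnich and Chen \cite{BC}, showed that a single static feedback can stabilize infinitely many unstable scalar systems. Their gains are computed from infinitely many parameters, all of which are taken to be exact. This paper asks how accurate the parameters have to be. For real static gains and real, time-invariant relative errors in the input coefficients, we prove a lower bound on the required accuracy and construct a gain that meets it.

\subsection{Problem formulation}

Let $X$ be one of the complex sequence spaces $\ell^p$, $1\le p\le\infty$, or $c_0$. The ensemble is
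\begin{equation}\label{eq:sys}
 \dot x(t)=Ax(t)+bu(t),\qquad A=\diag(a_1,a_2,\ldots),\quad b=(b_n)\in X.
\end{equation}
Let $X':=\ell^{p'}$ with $1/p+1/p'=1$ if $X=\ell^p$, and $X':=\ell^1$ if $X=c_0$. A \emph{gain} is a sequence $k\in X'$, and it acts through $u=kx=\sum_nk_nx_n$.

\begin{assumption}\label{ass}
The sequence $(a_n)$ decreases strictly to $0$, and each $b_n$ is real and nonzero.
\end{assumption}

For positive $a_n$, this assumption loses nothing. If some gain places the spectrum of $A+bk$ in $H:=\{s\in\C\mid\re s\le0\}$, then the $a_n$ are distinct and tend to $0$, and no $b_n$ vanishes \cite[Theorem 2.1]{Chen}. A permutation and a diagonal isometry then give Assumption \ref{ass}. Except in Remark \ref{rem:complex}, our results concern \emph{real} gains. This class contains all the gains constructed in \cite{BC}.

Suppose that the true input coefficients are $b^\eps_n:=(1+\eps_n)b_n$, where the unknown errors $\eps_n\in(-1,1)$ do not depend on time. The closed loop is then
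\begin{equation}\label{eq:cl}
 \dot x(t)=T_k^\eps x(t),\qquad T_k^\eps:=A+b^\eps k.
\end{equation}
If $\|\eps\|_{\ell^\infty}<1$, conjugation by $\diag(1+\eps_n)$ moves the errors from $b$ to $k$. So \eqref{eq:cl} also describes an exact plant whose gains are rounded to finitely many significant digits.

We write $\Sigma(T)$ for the spectrum of $T$. As in \cite{Chen,BC}, the system $\dot x=Tx$ is \emph{stable} if $\sup_{t\ge0}\|e^{tT}\|<\infty$, and \emph{asymptotically stable} if in addition every solution tends to $0$.

\begin{definition}
A \textbf{profile} is a sequence $r=(r_n)$ in $[0,1)$ that is not identically zero. A number $r\in(0,1)$ is identified with the constant profile.
\begin{enumerate}
\item A gain $k$ \textbf{places the poles with tolerance} $r=(r_n)$ if $\Sigma(T_k^\eps)\subseteq H$ whenever $|\eps_n|\le r_n$ for all $n$.
\item A gain $k$ \textbf{stabilizes with tolerance} $r\in(0,1)$ if \eqref{eq:cl} is stable whenever $\|\eps\|_{\ell^\infty}<r$.
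\item The \textbf{optimal tolerance} $\rho^*$ is the supremum of all $r\in(0,1)$ such that some real gain stabilizes with tolerance $r$. If there is no such $r$, then $\rho^*:=0$.
\end{enumerate}
\end{definition}

In finite dimensions, every asymptotically stabilizing gain has some positive tolerance. Here $T_k^\eps$ is compact, so its spectrum always touches the imaginary axis, and that argument is not available.

\subsection{Literature review}

The closest works are \cite{Chen,BC}, which we summarize below. Neither considers errors. Sch\"onlein and Wirth \cite{SW} study ensembles over perfect parameter sets, where finite-rank feedback cannot produce exponential stability, and use multiplication feedback instead. Paunonen \cite{Pau} gives sufficient conditions for a given strongly stable semigroup to remain so under perturbation. Our problem includes the choice of the feedback, and we seek the exact threshold.

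In finite dimensions, Keel and Bhattacharyya \cite{KB} drew attention to controllers that are fragile with respect to their own coefficients. Mehrmann and Xu \cite{MX} showed that the conditioning of single-input pole placement is governed by a Cauchy matrix. Their analysis estimates the effect of perturbations for a prescribed set of poles. Zeng, Ozay, and Sznaier \cite{ZOS} compare the ability of static and dynamic state feedback to stabilize several plants at once. For \emph{dynamic} controllers, the optimal margin for one uncertain gain was found by conformal mapping and Nevanlinna--Pick interpolation \cite{Tan,KT}, and rank-one parametric uncertainty admits a convex synthesis \cite{RM}. Those methods do not restrict the order of the controller. We are not aware of an earlier exact formula for the static problem treated here, even for a general finite ensemble.

Several of our tools are borrowed. The conformal map in \S\ref{sub:lower} is the device of \cite{Tan,KT}. Bounding real and imaginary parts separately on the imaginary axis is the idea behind Dasgupta's proof of Kharitonov's theorem \cite{Das}. Approximation by finite ensembles follows \cite{Chen,BC}. The zero count in \S\ref{sub:rate} is the classical alternation argument for Zolotarev's extremal problem; see \cite{BT} for that problem and its link to Cauchy matrices.

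\subsubsection{Results from the prior work}

Following \cite{BC}, a positive sequence $(x_n)$ \emph{uniformly exponentially decays} if there are $\alpha>0$ and $q\in(0,1)$ with $x_m/x_n\le\alpha q^{m-n}$ for all $m\ge n$. For a negative null sequence $\lambda=(\lambda_n)$, the Ackermann gain is
\begin{equation}\label{eq:ack}
 k_n(\lambda):=-\frac{a_n-\lambda_n}{b_n}\prod_{m\ne n}\frac{a_n-\lambda_m}{a_n-a_m}.
\end{equation}
If $k(\lambda)\in X'$, then $\Sigma(T^0_{k(\lambda)})=\{\lambda_n\mid n\in\N\}\cup\{0\}$ by \cite[Theorem 2.2]{Chen}. Polynomial decay can suffice for pole placement: it is feasible for $a_n=b_n=n^{-\beta}$ with $\beta>2$ \cite[Theorem 2.3]{Chen}. The known stabilization theorem asks for more.

\begin{theorem}[{\cite[Theorem 1.5 and Corollary 1.6]{BC}}]\label{thm:BC}
Suppose that
\begin{enumerate}[(H1),leftmargin=3.25em]
\item\label{H1} $\sup_na_{n+1}/a_n<1$, and both $(|b_n|)$ and $(a_n/|b_n|)$ uniformly exponentially decay;
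\item\label{H2} $\lambda_n<0$ for all $n$, $\sup_n\lambda_{n+1}/\lambda_n<1$, and $\sum_n|1+\lambda_n/a_n|<\infty$.
\end{enumerate}
Then $k(\lambda)\in\ell^1$, the operator $T^0_{k(\lambda)}$ is diagonalizable, and the error-free closed loop is stable.
\end{theorem}

The summability in \ref{H2} is an equivalent form of condition (C5*) of \cite{BC}. The choice $\lambda=-a$ goes back to \cite{Chen}. Bosnich and Chen also prove that decay conditions of the type \ref{H1} are necessary for diagonalization with negative poles \cite[Theorem 1.4]{BC}. Their conditions put no restriction on the exponential rates.

\subsection{Main results}

We address three questions. The first concerns the gains that are already known.

\begin{enumerate}[(Q1),leftmargin=3.25em]
\item Do the gains of Theorem \ref{thm:BC} tolerate small errors?
\end{enumerate}

None of them tolerates a uniform error level, however small, and random errors are enough to destroy stability.

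\begin{theorem}\label{thm:fragile}
Suppose that \ref{H1} and \ref{H2} hold, and let $k=k(\lambda)$.
\begin{enumerate}
\item If $r$ is a profile with $\sum_nr_n=\infty$ and $\eps_n=(-1)^nr_n$, then $T_k^\eps$ has infinitely many positive eigenvalues.
\item The same holds almost surely if the $\eps_n\in(-1,1)$ are independent and identically distributed with positive variance.
\end{enumerate}
\end{theorem}

\begin{enumerate}[(Q1),start=2,leftmargin=3.25em]
\item Which tolerances can a real gain attain, and which gain attains them?
\end{enumerate}

For $a\in\ell^1$ and a profile $r$, define a positive sequence $w$ and a map $L_r$ on nonnegative sequences by
\begin{equation}\label{eq:wL}
 w_n:=2a_n\prod_{m\ne n}\frac{a_n+a_m}{|a_n-a_m|},\qquad
 (L_ry)_m:=w_m\sum_{n=1}^\infty\frac{r_ny_n}{a_m+a_n}.
\end{equation}
Note that $w_n\ge2a_n$. Our candidate gain is
\begin{equation}\label{eq:kr}
 k^r_n:=(-1)^n\,\frac{y^r_n}{b_n},\qquad\text{where}\quad y^r:=\sum_{j=0}^\infty L_r^jw.
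\end{equation}
The series is summed entrywise and may diverge. Any condition imposed on $k^r$ includes its convergence. The term $j=0$ alone gives Chen's gain $k(-a)$.

\begin{theorem}\label{thm:place}
Let $r$ be a profile. Some real gain places the poles with tolerance $r$ if and only if $a\in\ell^1$ and $k^r\in X'$. In that case, $k^r$ is such a gain. Moreover, there is a $\gamma>0$, depending only on $a$ and $r$, such that every such gain $k$ satisfies $|k_n|\ge\gamma|k_n^r|$ for all $n$.
\end{theorem}

\begin{remark}
Let $a_n=n^{-\beta}$ with $\beta>1$. The factors with $n<m\le2n$ give $w_n\ge n^{-\beta}(1+2^{-\beta})^n$, so $k^r\notin X'$ for every $b$ and every profile. Thus the pole placement that \cite{Chen} achieves for these ensembles becomes impossible, for all real gains, once a \emph{single} $b_n$ is uncertain by any amount.
\end{remark}

Stabilization requires one more notion.

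\begin{definition}
A nowhere zero sequence $(x_n)$ has \textbf{dominated tails} in a sequence space $Y$ if there is an $M$ such that $\|(x_m)_{m\ge n}\|_Y\le M|x_n|$ for all $n$.
\end{definition}

For the sup norm, this says that $|x_m|\le M|x_n|$ for $m\ge n$. For $Y=\ell^p$ with $p<\infty$, it is equivalent to uniform exponential decay of $(|x_n|)$. Indeed, the tail sums $t_n=\sum_{m\ge n}|x_m|^p$ then obey $t_{n+1}\le(1-M^{-p})t_n$, and the converse is immediate.

\begin{theorem}\label{thm:stab}
Let $r\in(0,1)$. Some real gain stabilizes with tolerance $r$ if and only if
\begin{equation}\label{eq:crit}
 a\in\ell^1,\quad b\text{ has dominated tails in }X,\quad\text{and}\quad k^r\text{ has dominated tails in }X'.
\end{equation}
In that case, the following hold for $k=k^r$:
\begin{enumerate}
\item For each $r'<r$, $\|e^{tT_k^\eps}\|$ is bounded uniformly over $t\ge0$ and $\|\eps\|_{\ell^\infty}\le r'$.
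\item The closed loop remains stable if all the $a_n$ and all the $b_n$ carry real relative errors of size at most $r/4$.
\item If $X\ne\ell^\infty$, then all the closed loops in items 1 and 2 are asymptotically stable.
\end{enumerate}
\end{theorem}

By item 2, allowing errors in $a$ as well as in $b$ lowers the optimal tolerance by a factor of at most $4$.

\begin{enumerate}[(Q1),start=3,leftmargin=3.25em]
\item How large is the optimal tolerance?
\end{enumerate}

For $a\in\ell^1$, consider the weighted Cauchy matrix
\[
 C:=\left[\frac{\sqrt{w_mw_n}}{a_m+a_n}\right]_{1\le m,n<\infty},
\]
and let $\|C\|\in(1,\infty]$ be its norm on $\ell^2$. If $a\notin\ell^1$, set $\|C\|:=\infty$. For $q\in(0,1)$ and $\sigma>0$, let
\[
 \Theta_q(\sigma):=\prod_{j\in\Z}\frac{|\sigma-q^j|}{\sigma+q^j},\qquad
 \vartheta(q):=\Theta_q(\sqrt q)=\prod_{j=0}^\infty\left(\frac{1-q^{j+1/2}}{1+q^{j+1/2}}\right)^2.
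\]
The function $\vartheta$ decreases continuously and strictly from $1$ to $0$. For $r\in(0,1)$, let $q_r$ be the solution of $\vartheta(q_r)=r$.

\begin{theorem}\label{thm:value}
For each choice of $X$, the following hold:
\begin{enumerate}
\item If \ref{H1} holds, then $\rho^*>0$.
\item For every ensemble, $\rho^*\le1/\|C\|$. Equality holds if $b_n=\sqrt{a_n}$. It also holds whenever $b$ has dominated tails in $X$ and $(\sqrt{a_n}/b_n)$ has dominated tails in $\ell^\infty$.
\item If $a_n=q^n$ and $b_n=\nu^n$ with $0<q<\nu<1$, then
\[
 \rho^*=\Theta_q\bigl(\min\{\nu,\sqrt q\}\bigr).
\]
\item Let $r\in(0,1)$. If some real gain places the poles with tolerance $r$, then for each $q\in(q_r,1)$ there is an $\alpha$, depending only on $q$ and $r$, such that
\[
 a_m/a_n\le\alpha q^{m-n}\quad\text{for all }m\ge n.
\]
The threshold $q_r$ is sharp: for each $q\in(0,q_r)$, the ensemble $a_n=q^n$, $b_n=q^{n/2}$ has $\rho^*>r$.
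\end{enumerate}
\end{theorem}

\begin{remark}
Put $h=\log(1/q)$. Jacobi's triple product and Poisson summation give
\[
 \vartheta(q)=\frac{\sum_{j\in\Z}(-1)^jq^{j^2/2}}{\sum_{j\in\Z}q^{j^2/2}}
 =\frac{\sum_{j\in\Z}e^{-2\pi^2(j+1/2)^2/h}}{\sum_{j\in\Z}e^{-2\pi^2j^2/h}}\le2e^{-\pi^2/(2h)},
\]
and the ratio of the two sides tends to $1$ as $q\to1$. By items 2 and 3, $\vartheta(q)$ is the largest value of $\rho^*$ over all $b$ when $a_n=q^n$. It is about $0.16\%$ for $q=1/2$, and less than $10^{-20}$ for $q=0.9$. Theorem \ref{thm:BC} stabilizes the ensemble $a_n=0.9^n$, $b_n=0.9^{n/2}$, but no real gain stabilizes it for all relative errors of the size of double-precision rounding.
\end{remark}

Theorems \ref{thm:fragile}, \ref{thm:place}, \ref{thm:stab}, and \ref{thm:value} are proved in Sections \ref{sec:fragile}, \ref{sec:place}, \ref{sec:stab}, and \ref{sec:value}. Throughout, $\C_+$ is the open right half-plane, $e_n$ is the $n$th unit sequence, and products of sequences and inequalities between them are taken entrywise.

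\section{Proof of Theorem \ref{thm:fragile}}\label{sec:fragile}

We first record a standard description of the closed-loop spectrum, which is used in every section. Given a gain $k$, put $d_n:=-b_nk_n$, so that $d\in\ell^1$. Define
\begin{equation}\label{eq:f}
 f^\eps(s):=1-k(s-A)^{-1}b^\eps=1+\sum_{n=1}^\infty\frac{(1+\eps_n)d_n}{s-a_n},\qquad f:=f^0.
\end{equation}
This function is meromorphic on $\C\setminus\{0\}$.

\begin{lemma}\label{lem:spec}
We have $a_m\in\Sigma(T_k^\eps)$ if and only if $d_m=0$. A point $s\notin\{0,a_1,a_2,\ldots\}$ lies in $\Sigma(T_k^\eps)$ if and only if $f^\eps(s)=0$. If it does not, then
\begin{equation}\label{eq:res}
 (s-T_k^\eps)^{-1}=R+\frac{(Rb^\eps)(kR)}{f^\eps(s)},\qquad R:=(s-A)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{eq:res} is checked by multiplication. If $f^\eps(s)=0$, then $Rb^\eps$ is an eigenvector for $s$. If $d_m=0$, then $e_m$ is an eigenvector for $a_m$. Now let $d_m\ne0$ and $T_k^\eps x=a_mx$. Row $m$ gives $kx=0$, and the other rows then give $x_n=0$ for $n\ne m$. So $k_mx_m=0$ and $x=0$. Since $T_k^\eps$ is compact, $a_m\notin\Sigma(T_k^\eps)$.
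\end{proof}

The theorem rests on the following proposition.

\begin{proposition}\label{prop:sums}
Suppose that \ref{H1} and \ref{H2} hold, and let $k=k(\lambda)$. Then $d_n=(-1)^{n-1}\xi_na_n$, where the $\xi_n$ lie between two positive constants. If $T_k^\eps$ has only finitely many positive eigenvalues, then the sums $S_n:=\sum_{m\le n}(-1)^m\eps_m\xi_m$ are bounded.
\end{proposition}

In item 1 of the theorem, $S_n=\sum_{m\le n}r_m\xi_m\to\infty$. In item 2, $S_n$ is a sum of independent, uniformly bounded terms, and its variance tends to infinity. The central limit theorem gives $\mathbb P(|S_n|\le M)\to0$ for each $M$, so $(S_n)$ is almost surely unbounded. Both items therefore follow from the proposition.

\subsection{Proof of Proposition \ref{prop:sums}}

\begin{proof}
Let $\kappa:=\sup_na_{n+1}/a_n<1$. By \eqref{eq:ack}, $d_n$ has sign $(-1)^{n-1}$, and
\[
 \frac{|d_n|}{w_n}=\prod_{m=1}^\infty\frac{a_n+|\lambda_m|}{a_n+a_m}.
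\]
The $m$th factor lies between $1$ and $|\lambda_m|/a_m$. By \ref{H2}, the product lies between two positive constants. Also,
\begin{equation}\label{eq:wa}
 2\le\frac{w_n}{a_n}\le2\prod_{j=1}^\infty\left(\frac{1+\kappa^j}{1-\kappa^j}\right)^2.
\end{equation}
This proves the first assertion.

Let $s_n:=\sqrt{a_na_{n+1}}$. We have
\[
 \frac{a_m}{s_n-a_m}=-1-\frac{s_n/a_m}{1-s_n/a_m}\quad(m\le n),\qquad
 \frac{a_m}{s_n-a_m}=\frac{a_m/s_n}{1-a_m/s_n}\quad(m>n).
\]
The ratios $s_n/a_m$ and $a_m/s_n$ that appear here are at most $\kappa^{|n+1/2-m|}$. Hence
\begin{equation}\label{eq:fsn}
 f^\eps(s_n)=\sum_{m\le n}(-1)^m(1+\eps_m)\xi_m+O(1).
\end{equation}
In particular, the differences $f^\eps(s_{n+1})-f^\eps(s_n)$ are bounded.

Suppose that $T_k^\eps$ has finitely many positive eigenvalues. For large $n$, $f^\eps$ has no zero in $(a_{n+1},a_n)$. Its sign there is that of its residue at $a_{n+1}$, namely $(-1)^n$. A sequence with alternating signs and bounded differences is bounded. So the sums in \eqref{eq:fsn} are bounded. The same is true for $\eps=0$, because $\Sigma(T_k^0)\subseteq H$. Subtracting shows that $(S_n)$ is bounded.
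\end{proof}

\section{Proof of Theorem \ref{thm:place}}\label{sec:place}

The proof consists of a lower bound, valid for all real gains, and a matching construction.

\begin{proposition}\label{prop:lower}
Suppose that a real gain $k$ places the poles with tolerance $r$. Then $a\in\ell^1$, and the sequence $y:=(|b_nk_n|)$ satisfies
\begin{equation}\label{eq:super}
 y\ge\eta w+L_ry,\qquad\text{where}\quad\eta_m:=\prod_{l=1}^\infty(1+a_l/a_m)^{-1}>0.
\end{equation}
\end{proposition}

We state the construction so that it also covers errors in $a$. Let $\hat f$ be the function \eqref{eq:f} with each $a_n$ replaced by a real number $\hat a_n$. We consider two cases:
\begin{enumerate}[(E1),leftmargin=3.25em]
\item\label{E1} $\hat a=a$, and $|\eps_n|\le\tau r_n$ for all $n$, where $0\le\tau<1$.
\item\label{E2} $r$ is constant, and $|\eps_n|\le r/4$ and $|\hat a_n/a_n-1|\le r/4$ for all $n$. Here we set $\tau:=2\sqrt2/3<1$.
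\end{enumerate}

\begin{proposition}\label{prop:construct}
Suppose that $a\in\ell^1$ and $k=k^r\in X'$, and let
\[
 G(s):=1+\sum_{n=1}^\infty\frac{r_ny_n^r}{s+a_n}.
\]
\begin{enumerate}
\item In cases \ref{E1} and \ref{E2}, $|\hat f(s)|\ge(1-\tau)|G(s)|\ge1-\tau$ for all $s\in\overline{\C_+}\setminus\{0,\hat a_1,\hat a_2,\ldots\}$.
\item For each $N$, there is a real rational function $h_N$ with $\sup_{\overline{\C_+}}|h_N|<1$ and $h_N(a_n)=(-1)^nr_n$ for all $n\le N$.
\end{enumerate}
\end{proposition}

We now deduce the theorem. Let a real gain $k$ place the poles with tolerance $r$, and fix $n_0$ with $r_{n_0}>0$. Keeping only the term $n=n_0$ in \eqref{eq:wL} gives $L_r(\eta w)\ge\gamma w$, where $\gamma:=r_{n_0}\eta_{n_0}w_{n_0}/(2a_1)$. Iterating \eqref{eq:super}, we obtain
\begin{equation}\label{eq:minimal}
 y\ge\sum_{j=1}^\infty L_r^j(\eta w)\ge\gamma y^r.
\end{equation}
Thus $|k_n|\ge\gamma|k_n^r|$ for all $n$, and $k^r\in X'$.

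Conversely, let $a\in\ell^1$, $k=k^r\in X'$, and $|\eps_n|\le r_n$. By Proposition \ref{prop:construct}, $f^{\tau\eps}$ has no zero in $\C_+\setminus\{a_1,a_2,\ldots\}$ for $0\le\tau<1$. Let $\tau\to1$. Since $f^\eps(\infty)=1$, Hurwitz's theorem shows that $f^\eps$ has no zero there either. Also $|d_n|\ge w_n>0$. Lemma \ref{lem:spec} now gives $\Sigma(T_k^\eps)\subseteq H$.

\subsection{Proof of Proposition \ref{prop:lower}}\label{sub:lower}

\begin{proof}
By Lemma \ref{lem:spec}, no $d_n$ vanishes, and $f^\eps$ has no zero in $\C_+$ when $|\eps_n|\le r_n$ for all $n$.

\medskip\noindent\textit{Step 1: summability of $a$.} Fix $n_0$ with $r_{n_0}>0$, take $\eps=r_{n_0}e_{n_0}$, and let $F:=(f^\eps-f)/f$. This function is analytic in $\C_+$, and $F(a_n)=\eps_n$ for all $n$. Since $f^{t\eps}=f\cdot(1+tF)$ has no zero for $t\in[-1,1]$, $F$ omits the rays $(-\infty,-1]$ and $[1,\infty)$. The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ sends the unit disc conformally onto the complement of these rays. Hence
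\begin{equation}\label{eq:conf}
 F=\frac{2h}{1+h^2},\qquad\text{with $h$ analytic in $\C_+$ and }|h|<1.
\end{equation}
The function $h$ vanishes at every $a_n$ except $a_{n_0}$. The Blaschke condition on the zeros of a bounded analytic function \cite[Chapter II]{Gar} gives $a\in\ell^1$.

\medskip\noindent\textit{Step 2: nonnegative coefficients.} For $|\eps_n|\le r_n$, consider the entire function
\[
 D^\eps(z):=f^\eps(1/z)\prod_l(1-a_lz)
 =\prod_l(1-a_lz)+z\sum_n(1+\eps_n)d_n\prod_{l\ne n}(1-a_lz).
\]
Choose $\phi,\psi\in\ell^2$ with $\phi_n\psi_n=(1+\eps_n)d_n$. Then $S:=A-\phi\psi^\top$ is a trace class operator on $\ell^2$, and $D^\eps(z)=\det(I-zS)$. The product formula for trace class determinants \cite[Theorem 3.7]{Sim} gives
\[
 D^\eps(z)=\prod_j(1-\mu_jz),\qquad\sum_j|\mu_j|<\infty,
\]
where the $\mu_j$ are the nonzero eigenvalues of $S$. Since $D^\eps$ has no zero in $\C_+$, every $\mu_j$ lies in $H$. Since $D^\eps$ is real, the nonreal $\mu_j$ come in conjugate pairs. So $D^\eps$ is a product of linear and quadratic factors with nonnegative coefficients. All its Taylor coefficients are therefore nonnegative.

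\medskip\noindent\textit{Step 3: the worst errors.} Write $D^0(z)=1+\sum_{j\ge0}P_jz^{j+1}$ and $\prod_{l\ne n}(1+a_lz)=\sum_{j\ge0}E_{nj}z^j$. Note that $E_{nj}\ge0$. The coefficient of $z^{j+1}$ in $D^\eps$ is
\[
 P_j+(-1)^j\sum_n\eps_nd_nE_{nj}.
\]
Taking $\eps_n=(-1)^{j+1}r_n\sgn d_n$ shows that $P_j\ge\sum_nr_ny_nE_{nj}$. We multiply by $z^{j+1}$ and sum over $j$ to get
\[
 D^0(z)\ge1+z\sum_nr_ny_n\prod_{l\ne n}(1+a_lz)\qquad\text{for }z>0.
\]
At $z=1/a_m$, the left side equals $(d_m/a_m)\prod_{l\ne m}(1-a_l/a_m)$, which has modulus $y_m/(\eta_mw_m)$. Multiplying by $\eta_m$ gives
\[
 \frac{y_m}{w_m}\ge\eta_m+\sum_n\frac{r_ny_n}{a_m+a_n}.
\]
This is \eqref{eq:super}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:construct}}\label{sub:construct}

\begin{proof}
\textit{Step 1: finite ensembles.} For $n\le N$, define $w_n^N$ as in \eqref{eq:wL} with the product restricted to $m\le N$. Put $w_n^N:=0$ for $n>N$. Define $y^N$ as $y^r$ was defined, with $w^N$ in place of $w$ both in $L_r$ and in the series. Since $w^N$ increases to $w$, monotone convergence shows that $y^N$ increases to $y^r$. Note that $y^r=(|b_nk_n^r|)\in\ell^1$.

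Let $f_N$, $f_N^\eps$, $\hat f_N$, and $G_N$ be the rational functions obtained from $f$, $f^\eps$, $\hat f$, and $G$ by using $y^N$ in place of $y^r$. Thus $d_n=(-1)^{n-1}y_n^r$ is replaced by $(-1)^{n-1}y_n^N$. By its definition, $y^N$ satisfies $y_n^N=w_n^NG_N(a_n)$. We claim that
\begin{equation}\label{eq:factor}
 f_N(s)=G_N(s)\prod_{n\le N}\frac{s+a_n}{s-a_n}.
\end{equation}
Indeed, the zeros of the product cancel the poles of $G_N$. The right side thus has only simple poles, at $a_1,\ldots,a_N$, with residues $(-1)^{n-1}w_n^NG_N(a_n)$. These are the poles and residues of $f_N$, and both sides equal $1$ at infinity.

On $\overline{\C_+}$ we have $\re G_N\ge1$, and hence $|G_N-1|<|G_N|$. By \eqref{eq:factor}, $f_N$ has $N$ poles and no zeros in $\overline{\C_+}$, and $|f_N|=|G_N|$ on $i\R$.

\medskip\noindent\textit{Step 2: the imaginary axis.} We show that
\begin{equation}\label{eq:axis}
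 |\hat f_N-f_N|\le\tau|G_N-1|\qquad\text{on }i\R.
\end{equation}
In case \ref{E1}, we have for real $\omega$
\[
 (\hat f_N-f_N)(i\omega)=\sum_n(-1)^n\eps_ny_n^N\frac{a_n+i\omega}{a_n^2+\omega^2},\qquad
 G_N(i\omega)-1=\sum_nr_ny_n^N\frac{a_n-i\omega}{a_n^2+\omega^2}.
\]
In the second sum, neither the real parts nor the imaginary parts cancel. Comparing real and imaginary parts separately gives \eqref{eq:axis}. This argument is also valid for $\tau=1$.

In case \ref{E2}, we use the identity
\[
 \frac{1+\eps_n}{s-\hat a_n}-\frac1{s-a_n}=\frac1{s-a_n}\left(\eps_n+(1+\eps_n)\frac{\hat a_n-a_n}{s-\hat a_n}\right).
\]
On $i\R$, the bracket has modulus at most $(r/2)/(1-r/4)\le2r/3$. Complex numbers $\zeta_n$ in a common closed quadrant satisfy
\begin{equation}\label{eq:quad}
 \sum_n|\zeta_n|\le\sqrt2\,\Bigl|\sum_n\zeta_n\Bigr|.
\end{equation}
Applying this to $\zeta_n=ry_n^N/(i\omega+a_n)$ gives \eqref{eq:axis}.

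\medskip\noindent\textit{Step 3: item 1.} By \eqref{eq:axis}, $|\hat f_N-f_N|\le\tau|f_N|$ on $i\R\cup\{\infty\}$. By Rouch\'e's theorem for meromorphic functions, $\hat f_N$ has $N$ more poles than zeros in $\C_+$. It has at most $N$ poles, so it has no zeros there. Hence $G_N/\hat f_N$ is analytic on $\overline{\C_+}\cup\{\infty\}$, and its modulus is at most $1/(1-\tau)$ on the boundary. The maximum principle gives
\[
 |\hat f_N|\ge(1-\tau)|G_N|\ge1-\tau\qquad\text{on }\overline{\C_+}.
\]
Item 1 follows by dominated convergence as $N\to\infty$.

\medskip\noindent\textit{Step 4: item 2.} Take $\eps_n=(-1)^nr_n$ and $h_N:=(f_N^\eps-f_N)/f_N$. This function is analytic on $\overline{\C_+}$, vanishes at infinity, and equals $\eps_n$ at $a_n$ for $n\le N$. By \eqref{eq:axis} with $\tau=1$, we have $|h_N|<1$ on $i\R$. The maximum principle finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:stab}}\label{sec:stab}

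From now on, $r\in(0,1)$ is constant. For $a\in\ell^1$, we call a sequence $v$ of positive real numbers an \emph{$r$-supersolution} if $L_rv\le v$. If $y^r$ is finite, it is an $r$-supersolution, because $y^r=w+L_ry^r$. The second item of the next proposition says that, up to a constant, $y^r$ decays at least as fast as any supersolution over every range of indices.

\begin{proposition}\label{prop:compare}
Let $v$ be an $r$-supersolution.
\begin{enumerate}
\item For all $n$,
\[
 w_n\le\frac{2a_n}r,\qquad\frac{a_{n+1}}{a_n}\le\frac{1-r}{1+r},\qquad\sum_{m\le n}\frac{v_m}{a_m}\le\frac{v_n}{ra_n}.
\]
\item If $y^r$ is finite, then $y_m^r/y_n^r\le(2/r)\,v_m/v_n$ for all $m>n$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:tails}
If $\dot x=T_k^0x$ is stable, then $b$ has dominated tails in $X$ and $k$ has dominated tails in $X'$.
\end{proposition}

\begin{proposition}\label{prop:sector}
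Suppose that \eqref{eq:crit} holds. In case \ref{E1} or \ref{E2}, let $\hat T:=\diag(\hat a_n)+b^\eps k^r$. Then $s-\hat T$ is invertible and
\[
 \|(s-\hat T)^{-1}\|\le M/|s|\qquad\text{for all }s\in\overline{\C_+}\setminus\{0\},
\]
where $M$ depends only on $r$, $\tau$, and the two tail constants in \eqref{eq:crit}.
\end{proposition}

We first deduce necessity. Let a real gain $k$ stabilize with tolerance $r$, and put $y=(|b_nk_n|)$. Then $k$ places the poles with every constant tolerance $r'<r$. Proposition \ref{prop:lower} gives $a\in\ell^1$ and, as $r'\to r$, inequality \eqref{eq:super}. So $y$ is an $r$-supersolution, and $y^r$ is finite by \eqref{eq:minimal}. Proposition \ref{prop:compare} yields
\[
 |k_m^r/k_n^r|\le(2/r)\,|k_m/k_n|\qquad\text{for }m>n.
\]
Together with Proposition \ref{prop:tails}, this proves \eqref{eq:crit}.

Conversely, assume \eqref{eq:crit}. By a Neumann series, the bound of Proposition \ref{prop:sector} extends to a sector larger than the half-plane. The generation theorem for bounded analytic semigroups \cite[Section II.4.a]{EN} then gives
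\begin{equation}\label{eq:analytic}
 \|e^{t\hat T}\|+t\,\|\hat Te^{t\hat T}\|\le M'\qquad\text{for all }t\ge0,
\end{equation}
with $M'$ depending only on $M$. Case \ref{E1} with $\tau=r'/r$ gives item 1, so $k^r$ stabilizes with tolerance $r$. Case \ref{E2} gives item 2.

For item 3, let $X\ne\ell^\infty$. Then $X'$ is the dual of $X$, and $b_n\to0$. By \eqref{eq:analytic}, it suffices to show that $\hat T$ has dense range. If $\phi\in X'$ annihilates the range, then $\hat a_n\phi_n=-(\phi b^\eps)k_n^r$ for all $n$. Item 1 of Proposition \ref{prop:compare} gives
\[
 \frac{|k_n^r|}{a_n}=\frac{y_n^r}{a_n|b_n|}\ge\frac{ry_1^r}{a_1|b_n|}\to\infty.
\]
Since $\phi$ is bounded, $\phi b^\eps=0$, and hence $\phi=0$. It remains to prove the three propositions.

\subsection{Proof of Proposition \ref{prop:compare}}

\begin{proof}[Proof of item 1]
The diagonal term of $(L_rv)_n\le v_n$ gives $rw_n\le2a_n$. Since $w_n\ge2a_n(a_n+a_{n+1})/(a_n-a_{n+1})$, the second inequality follows. For the third, we use $w_n\ge2a_n$ and $a_n+a_m\le2a_m$ for $m\le n$, which give $v_n\ge ra_n\sum_{m\le n}v_m/a_m$.
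\end{proof}

\begin{proof}[Proof of item 2]
Write $y=y^r$, fix $n$, and let $m>n$. For $l\le n$ we have $a_n+a_l\le2(a_m+a_l)$. Therefore
\begin{equation}\label{eq:head}
 w_m\Bigl(1+r\sum_{l\le n}\frac{y_l}{a_m+a_l}\Bigr)\le2w_m\Bigl(1+r\sum_{l}\frac{y_l}{a_n+a_l}\Bigr)=\frac{2w_my_n}{w_n}.
\end{equation}
Since $a_m+a_n\le w_n$, we also have
\begin{equation}\label{eq:vtail}
 v_m\ge\frac{rw_mv_n}{w_n}+rw_m\sum_{l>n}\frac{v_l}{a_m+a_l}.
\end{equation}
Let $\theta:=2y_n/(rv_n)$. The iterates $y^{(0)}:=0$ and $y^{(j+1)}:=w+L_ry^{(j)}$ increase to $y$. If $y_l^{(j)}\le\theta v_l$ for all $l>n$, then \eqref{eq:head} and \eqref{eq:vtail} give
\[
 y_m^{(j+1)}\le\frac{2w_my_n}{w_n}+\theta rw_m\sum_{l>n}\frac{v_l}{a_m+a_l}\le\theta v_m
\]
for all $m>n$. By induction, $y_m\le\theta v_m$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tails}}

\begin{proof}
Let $T=T_k^0$ and $\|e^{tT}\|\le M$. No $k_n$ vanishes, by Lemma \ref{lem:spec}. The Laplace transform gives $\|(a_n-T)^{-1}\|\le M/a_n$.

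The vector $x:=(a_n-T)^{-1}e_n$ satisfies $(a_n-a_m)x_m-b_m(kx)=\delta_{mn}$ for all $m$. The case $m=n$ gives $kx=-1/b_n$. Hence $|x_m|\ge|b_m|/(a_n|b_n|)$ for $m>n$, and $\|(b_m)_{m>n}\|_X\le M|b_n|$.

Similarly, let $\phi(x')$ be the $n$th entry of $(a_n-T)^{-1}x'$ for $x'\in X$. Then $(a_n-a_m)\phi(e_m)-k_m\phi(b)=\delta_{mn}$. Hence $\phi(b)=-1/k_n$, and $|\phi(e_m)|\ge|k_m|/(a_n|k_n|)$ for $m>n$. Since $\|(\phi(e_m))_m\|_{X'}\le\|\phi\|\le M/a_n$, we get $\|(k_m)_{m>n}\|_{X'}\le M|k_n|$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sector}}

\begin{proof}
Write $k=k^r$ and $y=y^r$. The constants implied by $\lesssim$ depend only on the quantities listed in the proposition. Dominated tails give $|b_n|\lesssim|b_m|$ and $|k_n|\lesssim|k_m|$ for $m\le n$. By item 1 of Proposition \ref{prop:compare},
\begin{equation}\label{eq:heads}
 \sum_{m\le n}\frac{|b_m|}{a_m}=\sum_{m\le n}\frac{y_m}{a_m|k_m|}\lesssim\frac{y_n}{a_n|k_n|}=\frac{|b_n|}{a_n},
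 \qquad\text{and likewise}\qquad\sum_{m\le n}\frac{|k_m|}{a_m}\lesssim\frac{|k_n|}{a_n}.
\end{equation}
The same item gives
\begin{equation}\label{eq:gap}
 \frac{\hat a_{n+1}}{\hat a_n}\le\frac{1+r/4}{1-r/4}\cdot\frac{1-r}{1+r}<1.
\end{equation}
So Lemma \ref{lem:spec} applies with $\hat a$ in place of $a$. By Proposition \ref{prop:construct}, the set $\overline{\C_+}\setminus\{0\}$ does not meet $\Sigma(\hat T)$.

Let $\Gamma$ be the set of all $s\in\overline{\C_+}\setminus\{0\}$ such that $\re s=0$, or $|s|\ge2\hat a_1$, or $|s|=\sqrt{\hat a_j\hat a_{j+1}}$ for some $j$. By \eqref{eq:gap}, $|s|+a_m\lesssim|s-\hat a_m|$ for all $s\in\Gamma$ and all $m$.

Fix $s\in\Gamma$, and let $R:=(s-\diag(\hat a_m))^{-1}$. Choose $n\ge0$ with $a_{n+1}\le|s|<a_n$, where $a_0:=\infty$; if $n=0$, all terms below that contain $a_n$ are omitted. We split each sequence after its $n$th entry, and use \eqref{eq:heads} for the first part and the tail conditions for the second. This gives
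\[
 \|R\|\lesssim\frac1{|s|},\qquad
 \|Rb^\eps\|_X\lesssim\frac{|b_n|}{a_n}+\frac{|b_{n+1}|}{|s|},\qquad
 \|kR\|_{X'}\lesssim\frac{|k_n|}{a_n}+\frac{|k_{n+1}|}{|s|}.
\]
Since $|b_nk_{n+1}|+|b_{n+1}k_n|\lesssim y_n$ and $|s|<a_n$, it follows that
\[
 \|Rb^\eps\|_X\,\|kR\|_{X'}\lesssim\frac1{|s|}\left(\frac{y_n}{a_n}+\frac{y_{n+1}}{|s|}\right).
\]
All terms of $G(s)$ lie in a common closed quadrant. By \eqref{eq:quad} and Proposition \ref{prop:construct},
\[
 \frac{y_n}{a_n}+\frac{y_{n+1}}{|s|}\lesssim\sum_m\frac{ry_m}{|s+a_m|}\lesssim|G(s)|\lesssim|\hat f(s)|.
\]
Formula \eqref{eq:res} now gives $\|s(s-\hat T)^{-1}\|\lesssim1$ on $\Gamma$. Every other point of $\C_+$ lies in a half-annulus whose boundary is contained in $\Gamma$. The maximum principle extends the bound to those points.
\end{proof}

\section{Proof of Theorem \ref{thm:value}}\label{sec:value}

By Proposition \ref{prop:lower}, if $0<r<\rho^*$, then $a\in\ell^1$ and there is an $r$-supersolution of the form $(|b_nk_n|)$ with $k\in X'$. This is the source of our upper bounds on $\rho^*$. For lower bounds, we have the following converse.

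\begin{lemma}\label{lem:test}
Let $a\in\ell^1$, and let $b$ have dominated tails in $X$. If $v$ is an $r$-supersolution and $(v_n/|b_n|)$ uniformly exponentially decays, then $\rho^*\ge r$.
\end{lemma}

\begin{proof}
We have $v\ge L_rv\ge rv_1w/(2a_1)$, so $w\le Mv$ for some $M$. For $0<r'<r$, it follows that $y^{r'}\le M\sum_j(r'/r)^jv$ is finite. Since $v$ is also an $r'$-supersolution, Proposition \ref{prop:compare} shows that $(|k_n^{r'}|)$ uniformly exponentially decays. Theorem \ref{thm:stab} gives $\rho^*\ge r'$.
\end{proof}

\subsection{Proof of items 1 and 2}

\begin{proof}[Proof of item 1]
Choose $\beta>1$ so close to $1$ that $v:=(\beta^na_n)$ and $(v_n/|b_n|)$ both uniformly exponentially decay. By \eqref{eq:wa}, there are constants $M$ and $M'$, independent of $r$ and $m$, with
\[
 (L_rv)_m\le Mr\Bigl(a_m\sum_{n\le m}\beta^n+\sum_{n>m}v_n\Bigr)\le M'rv_m.
\]
So Lemma \ref{lem:test} applies for all small $r$.
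\end{proof}

\begin{proof}[Proof of item 2]
Let $0<r<\rho^*$, and let $y$ be an $r$-supersolution. Then $g:=y/\sqrt w$ satisfies $rCg\le g$. Since $C$ is symmetric with positive entries, the Schur test gives $r\|C\|\le1$. Hence $\rho^*\le1/\|C\|$.

For the reverse inequality, we may assume that $\|C\|<\infty$. Let $0<r<1/\|C\|$. Since $w_n=2a_nC_{nn}\le2\|C\|a_n$, we have $\sqrt w\in\ell^2$, and so
\[
 g:=y^r/\sqrt w=\sum_{j\ge0}r^jC^j\sqrt w\in\ell^2.
\]
In particular, $y^r$ is finite. By item 1 of Proposition \ref{prop:compare}, $(a_n)$ uniformly exponentially decays and $2a_n\le w_n\le2a_n/r$. Thus $b=\sqrt a$ satisfies the two tail conditions in item 2, and it suffices to treat those conditions.

By \eqref{eq:head}, for $m>n$,
\[
 g_m\le2\sqrt{w_m/w_n}\,g_n+r\sum_{l>n}C_{ml}g_l.
\]
Taking $\ell^2$-norms over $m>n$, we obtain
\[
 (1-r\|C\|)\,\|(g_m)_{m>n}\|_{\ell^2}\le2g_n\Bigl(\sum_{m>n}w_m/w_n\Bigr)^{1/2}.
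\]
The last sum is bounded uniformly in $n$. So $g$ has dominated tails in $\ell^2$, that is, it uniformly exponentially decays. By the hypothesis on $(\sqrt{a_n}/b_n)$, the same is true of $|k_n^r|=g_n\sqrt{w_n}/|b_n|$. Theorem \ref{thm:stab} gives $\rho^*\ge r$.
\end{proof}

\begin{remark}\label{rem:complex}
Complex gains can exceed the bound $1/\|C\|$ by at most a factor of $2$. Suppose that a complex gain places the poles with tolerance $r\in(0,1)$. Step 1 of \S\ref{sub:lower} did not use that $k$ is real, so $a\in\ell^1$. Repeating that step with $\eps_n=(-1)^nr$ gives a function $h$ as in \eqref{eq:conf} with $h(a_n)=(-1)^n\varrho$, where $\varrho\in(0,1)$ and $2\varrho/(1+\varrho^2)=r$.

Let $C_N$ be the $N\times N$ analogue of $C$ built from $w^N$, which is positive definite. Let $U:=\diag((-1)^n)_{n\le N}$. Pick's theorem \cite[Chapter I]{Gar} shows that $C_N-\varrho^2UC_NU$ is positive semidefinite. Cauchy's inversion formula \cite{Sch} reads $UC_NU=C_N^{-1}$. So all eigenvalues of $C_N$ are at least $\varrho$, and $\|C_N\|=\|C_N^{-1}\|\le1/\varrho$. Letting $N\to\infty$ gives $r\le2\varrho\le2/\|C\|$.
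\end{remark}

\subsection{Proof of item 3}

For $q\in(0,1)$, let $W:=2\prod_{j\ge1}\bigl((1+q^j)/(1-q^j)\bigr)^2$. We use Ramanujan's ${}_1\psi_1$ summation \cite[(5.2.1)]{GR} with numerator parameter $-1$ and denominator parameter $-q$. In our notation, it states that
\begin{equation}\label{eq:ram}
 W\sum_{j\in\Z}\frac{\sigma^j}{1+q^j}=\frac1{\Theta_q(\sigma)}\qquad\text{for }q<\sigma<1.
\end{equation}

\begin{proof}
For $a_n=q^n$, the ratios $w_m/a_m$ increase to $W$, and
\begin{equation}\label{eq:Lgeo}
 (L_rv)_m=r\,\frac{w_m}{a_m}\sum_{j>-m}\frac{v_{m+j}}{1+q^j}.
\end{equation}

\noindent\textit{Lower bound.} Let $q<\sigma<\nu$. By \eqref{eq:ram} and \eqref{eq:Lgeo}, $(\sigma^n)$ is an $r$-supersolution for $r=\Theta_q(\sigma)$. Lemma \ref{lem:test} gives $\rho^*\ge\Theta_q(\sigma)$. Now let $\sigma$ increase to $\min\{\nu,\sqrt q\}$.

\medskip\noindent\textit{Upper bound.} Let $\sigma:=\min\{\nu,\sqrt q\}$ and $0<r<\rho^*$. There is an $r$-supersolution $y$ with $y_n\le M\nu^n$ for some $M$. Put $\psi_n:=\log(y_n/\sigma^n)$. The terms $j=\pm1$ in \eqref{eq:Lgeo} show that $rq\le y_{n+1}/y_n\le1/(rq)$. So $(\psi_n)$ has bounded increments.

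Fix $J\in\N$ and define probability weights by
\[
 \mu_j:=\frac1{\zeta_J}\,\frac{\sigma^j}{1+q^j}\quad(|j|\le J),\qquad\zeta_J:=\sum_{|j|\le J}\frac{\sigma^j}{1+q^j}.
\]
Since $\mu_j/\mu_{-j}=(\sigma^2/q)^j$, the number $\Delta:=-\sum_jj\mu_j$ is nonnegative, and it is zero if $\sigma=\sqrt q$. For $m>J$, the inequality $L_ry\le y$ and Jensen's inequality give
\[
 \log\Bigl(r\zeta_J\frac{w_m}{a_m}\Bigr)\le\sum_{|j|\le J}\mu_j(\psi_m-\psi_{m+j}).
\]
Because the increments are bounded, $\sum_{J<m\le N}(\psi_m-\psi_{m+j})=-j\psi_N+O(1)$ as $N\to\infty$. Therefore
\[
 \sum_{J<m\le N}\log\Bigl(r\zeta_J\frac{w_m}{a_m}\Bigr)\le\Delta\psi_N+O(1).
\]
Either $\Delta=0$, or $\sigma=\nu$ and $\psi_N\le\log M$. In both cases, the right side is bounded above. The terms on the left converge to $\log(r\zeta_JW)$, so $r\zeta_JW\le1$. Letting $J\to\infty$ and using \eqref{eq:ram}, we get $r\le\Theta_q(\sigma)$.
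\end{proof}

\subsection{Proof of item 4}\label{sub:rate}

\begin{proof}
Sharpness follows from item 3, since $\vartheta(q)>r$ for $q<q_r$. Now let $q\in(q_r,1)$, so that $\vartheta(q)<r$.

The sum in \eqref{eq:ram} equals $\sum_j(\sigma/\sqrt q)^j/(q^{j/2}+q^{-j/2})$. Pairing $j$ with $-j$ shows that it is smallest at $\sigma=\sqrt q$. Also $\Theta_q(q\sigma)=\Theta_q(\sigma)$ and $\Theta_q(1)=0$. Hence $\Theta_q\le\vartheta(q)$ on $(0,\infty)$. Choose $J\in\N$, depending only on $q$ and $r$, such that
\begin{equation}\label{eq:J}
 \vartheta(q)\prod_{i>J}\left(\frac{1+q^i}{1-q^i}\right)^2<r.
\end{equation}
Fix $m>n$, let $K:=\lceil\log(a_n/a_m)/\log(1/q)\rceil$, and set
\[
 Z(s):=\prod_{j=-J}^{K+J}\frac{s-a_nq^j}{s+a_nq^j}.
\]
Let $s\in[a_m,a_n]$, so that $q^K\le s/a_n\le1$. Then $|Z(s)|$ is obtained from $\Theta_q(s/a_n)$ by deleting the factors with $j=-i$ or $j=K+i$ for $i>J$. Each deleted factor is at least $(1-q^i)/(1+q^i)$. By \eqref{eq:J}, $|Z|<r$ on $[a_m,a_n]$.

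By Theorem \ref{thm:place}, $a\in\ell^1$ and $k^r\in X'$. Let $h_m$ be the function from item 2 of Proposition \ref{prop:construct}. Since $h_m(a_l)=(-1)^lr$, the real function $Z-h_m$ alternates in sign at $a_n,\ldots,a_m$. So it has at least $m-n$ positive zeros. On the other hand, $|h_m|<1=|Z|$ on $i\R\cup\{\infty\}$. By Rouch\'e's theorem, $Z-h_m$ has exactly $K+2J+1$ zeros in $\C_+$. It follows that
\[
 m-n\le\frac{\log(a_n/a_m)}{\log(1/q)}+2J+2,
\]
which is the claim with $\alpha=q^{-2J-2}$.
\end{proof}

\section{Conclusion}

The diagonalizing gains of \cite{BC} can fail under arbitrarily small relative errors. Nevertheless, every ensemble covered by Theorem \ref{thm:BC} can be stabilized with a positive tolerance. The gains $k^r$, which extend Chen's gain $k(-a)$ by a Neumann series, attain every tolerance that a real static gain can attain. A prescribed tolerance $r$ also sharpens the decay condition on $(a_n)$ in \cite{BC}: the sequence must decay at every rate $q>q_r$, and $q_r$ cannot be lowered.

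Our exact results are for real static gains and real, time-invariant errors in $b$. When $a$ is also uncertain, we have determined the optimal tolerance only within a factor of $4$. For complex gains, we have only the upper bound of Remark \ref{rem:complex}. Can a complex static gain ever tolerate more than the best real one, and what is the optimal tolerance when the errors vary in time?

\begin{thebibliography}{99}

\bibitem{LK} J.-S. Li and N. Khaneja. Control of inhomogeneous quantum ensembles. \emph{Phys. Rev. A} 73 (2006), 030302.

\bibitem{FH} P. A. Fuhrmann and U. Helmke. \emph{The Mathematics of Networks of Linear Systems}. Springer, 2015.

\bibitem{Chen} X. Chen. Pole placement and feedback stabilization for discrete linear ensemble systems. arXiv:2403.19017. Theorem numbers refer to the arXiv version.

\bibitem{BC} J. M. Bosnich and X. Chen. Feedback diagonalization and stabilization for discrete linear ensemble systems. arXiv:2608.12813, 2026.

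\bibitem{SW} M. Sch\"onlein and F. Wirth. Ensemble feedback methods for families of linear systems. arXiv:2606.22192, 2026.

\bibitem{Pau} L. Paunonen. Robustness of strong stability of semigroups. arXiv:1306.5674, 2013.

\bibitem{KB} L. H. Keel and S. P. Bhattacharyya. Robust, fragile, or optimal? \emph{IEEE Trans. Automat. Control} 42 (1997), 1098--1105.

\bibitem{MX} V. Mehrmann and H. Xu. An analysis of the pole placement problem. I. The single-input case. \emph{Electron. Trans. Numer. Anal.} 4 (1996), 89--105.

\bibitem{ZOS} X. Zeng, N. Ozay, and M. Sznaier. Benefits of linear dynamic state feedback in co-stabilization. arXiv:2609.23692, 2026.

\bibitem{Tan} A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. \emph{Internat. J. Control} 32 (1980), 1--16.

\bibitem{KT} P. P. Khargonekar and A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. \emph{IEEE Trans. Automat. Control} 30 (1985), 1005--1013.

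\bibitem{RM} A. Rantzer and A. Megretski. A convex parameterization of robustly stabilizing controllers. \emph{IEEE Trans. Automat. Control} 39 (1994), 1802--1808.

\bibitem{Das} S. Dasgupta. Kharitonov's theorem revisited. \emph{Systems Control Lett.} 11 (1988), 381--384.

\bibitem{BT} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38 (2017), 1227--1248.

\bibitem{Gar} J. B. Garnett. \emph{Bounded Analytic Functions}. Revised first edition, Springer, 2007.

\bibitem{Sim} B. Simon. \emph{Trace Ideals and Their Applications}. Second edition, American Mathematical Society, 2005.

\bibitem{EN} K.-J. Engel and R. Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

\bibitem{Sch} S. Schechter. On the inversion of certain matrices. \emph{Math. Tables Aids Comput.} 13 (1959), 73--77.

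\bibitem{GR} G. Gasper and M. Rahman. \emph{Basic Hypergeometric Series}. Second edition, Cambridge University Press, 2004.

\end{thebibliography}

\end{document}
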